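# Power Control with Intermodulation beyond Fast-Lipschitz Optimization: A Complexity Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fischione and Jönsson applied F-Lipschitz optimization to radio power control with intermodulation coefficients of either sign, and described the general problem as unsolved. Their solution needs a sign condition and a contraction condition. We determine how far each can be relaxed. Let $\rho$ bound the negative intermodulation between two links at full power, as a fraction of their linear interference. For $\rho\le1/2$, contraction can be dropped. Given $n$ links and $N$ input bits, a centralized algorithm runs in time $(N+\log(1/\varepsilon))^{O(\log n)}$. It either reports infeasibility correctly, or meets the signal quality targets within a factor $1-\varepsilon$ with no more power at any node than any feasible allocation uses. For every fixed $\rho\in(1/2,1)$, the same task is NP-hard at a constant $\varepsilon$. If zero noise is allowed, exact feasibility is NP-hard even for arbitrarily weak intermodulation. The algorithm applies to general analytic monotone systems whose off-diagonal derivatives have small relative variation.

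**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization

**General Terms:** Algorithms, Theory.

**Keywords:** Fast-Lipschitz Optimization; Power Control; Monotone Systems; Computational Complexity.

## 1. INTRODUCTION

Power control asks for the smallest transmit powers that give every receiver a prescribed signal to interference plus noise ratio (SINR). For linear receivers this is a linear program. Cheap amplifiers add intermodulation terms, which Fischione and Jönsson [1] model by quartic monomials of either sign. The resulting problem is not convex. In general it is covered neither by standard interference functions [2] nor by geometric programming [3].

The F-Lipschitz method solves it under two assumptions [1, Section 4.2]. The first is that interference increases with every interfering power. The second is diagonal dominance, which makes the constraints contractive. The more general qualifying condition of Jakobsson et al. [4] still requires contraction.

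Under the first assumption alone, a nonempty feasible set has a least element [5], but finding it is another matter. Monotone iteration gives time bounds polynomial in $1/\varepsilon$ rather than in $\log(1/\varepsilon)$. The analysis of Newton's method for monotone polynomial systems [6] needs nonnegative coefficients. The recent algorithms for $\ell_\infty$ and $\ell_1$ fixed points [7, 8] need nonexpansive maps. For monotone maps given by Boolean circuits, finding the least fixed point is NP-hard already in dimension one [9].

We show that the second assumption can be removed and that the first cannot be relaxed. In terms of the parameter $\rho$, the first assumption is $\rho\le1/2$.

- For $\rho\le1/2$, the problem is solvable to tolerance $\varepsilon$ in time quasi-polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 4.1). The feasible set may nevertheless have exponentially many components.
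- For each fixed $\rho\in(1/2,1)$, the problem is NP-hard at a constant tolerance (Theorem 4.2). So $1/2$ is the exact threshold, unless NP has quasi-polynomial algorithms.
- With zero noise, exact feasibility is NP-hard for arbitrarily weak intermodulation, with a Lipschitz constant arbitrarily close to one (Theorem 4.3).

We know of no earlier bounds of these kinds for this problem.

Several tools are borrowed. Eliminating diagonally dominant blocks comes from linear solvers [10], and we select the blocks by the colouring argument of [11]. Our counting lemma uses Pólya's factorization of differential operators [12]. Theorem 4.3 uses Chebyshev polynomials to encode assignments, as in [13], and differences of monotone circuits, as in [14].

Section 2 states the problem, Section 3 gives the general algorithm, and Section 4 contains the three results above. Section 5 lists open questions. The longer proofs are in the Appendix.

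### 1.1 Notation

Vector inequalities and minima are componentwise, and $\circ$ is the componentwise product. The vector $(s,u_{-i})$ is $u$ with its $i$-th entry replaced by $s$. For $h>0$, let $\|x\|_h=\sum_i h_i|x_i|$. We write $U=\{z\in\mathbb C:|z|<4\}$. Logarithms are binary, and constants in $O(\cdot)$ are absolute.

## 2. THE MOTIVATING PROBLEM

Problem (2.4) of [1] is to minimize the vector $p\in[p_{\min},p_{\max}]^n$, where $p_{\min}>0$ and $n\ge2$, subject to

$$\frac{G_{ii}p_i}{\sigma_i+\sum_{k\ne i}G_{ik}p_k+\sum_{k\ne i}M_{ik}p_i^2p_k^2}\ge S_{\min},\qquad i=1,\dots,n.$$

Measure power in units of $p_{\max}$ and absorb $S_{\min}/G_{ii}$ into the coefficients. The constraints become

$$p_i\ge I_i(p):=\sigma_i+\sum_{k\ne i}\big(g_{ik}p_k+m_{ik}p_i^2p_k^2\big),\qquad p\in[p_{\min},1]^n.\tag{2.1}$$

The data are rational, of total length $N$, with $\sigma_i,g_{ik}\ge0$.

An instance belongs to $\mathcal P(\rho)$ if $m_{ik}\ge-\rho g_{ik}$ for all $i\neq k$. In the original units this reads $M_{ik}p_{\max}^3\ge-\rho G_{ik}$. Positive coefficients are unrestricted. A point of the box is *$\varepsilon$-feasible* if $p\ge(1-\varepsilon)I(p)$.

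In $\mathcal P(1/2)$ we have $\partial_kI_i=g_{ik}+2m_{ik}p_i^2p_k\ge0$ on $[0,1]^n$ for $k\ne i$. The minimum of two feasible points is then feasible. Hence a feasible instance has a least feasible point, which is its unique Pareto optimum.

## 3. MONOTONE SYSTEMS WITHOUT CONTRACTION

We replace contraction by a condition on the off-diagonal derivatives. The diagonal derivatives may have either sign.

**Definition 3.1.** A *regular system* is a holomorphic map $\Phi:U^n\to\mathbb C^n$, real at real points, with $|\Phi_i|\le1$ and

$$|\partial_k\Phi_i-c_{ik}|\le c_{ik}/2\quad\text{on }U^n\qquad(k\ne i)$$

for some constants $c_{ik}\ge0$. A point $\beta\in[0,1]^n$ is an *$\varepsilon$-barrier* if, for every $i$, either $\beta_i=1$ or $\Phi_i(\beta)<-\varepsilon$.

The system is accessed through an oracle that evaluates it at complex rational points to a requested precision.

**Theorem 3.2.** *Let $\Phi$ be regular, $0<\varepsilon\le1$ and $\Lambda=\log(4n/\varepsilon)$. With $(n\Lambda)^{O(\log 2n)}$ bit operations and oracle calls of precision $(n\Lambda)^{O(1)}$ bits, one can compute $v\in[0,1]^n$ such that*

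*(a) $v\le\beta$ for every $\varepsilon$-barrier $\beta$;*

*(b) $\Phi_i(v)\ge-\varepsilon$ whenever $v_i>0$;*

*(c) $\max_iv_i\ge1/2$, or $\Phi_i(v)\le\varepsilon$ for all $i$.*

PROOF. The algorithm is given in Section 3.2 and analysed in Appendix A.2. □

### 3.1 A Counting Lemma

Call a function *flat* if it equals $\omega\chi$, where $\omega\ge0$ and $\chi$ is holomorphic on $U$, real at real points, and satisfies $|\chi-1|\le1/2$. Sums of flat functions are flat. If $\Phi$ is regular and $u\le u'$ in $[0,1]^n$, integration along the segment shows that $\Phi_i(\cdot,u'_{-i})-\Phi_i(\cdot,u_{-i})$ is flat.

Fix $0<\tau\le1/4$. Writing $f'(s+z)=\sum_l b_lz^l$, define

$$R(f,s)=\max\Big\{1,\ \sup_{l\ge1}\Big(\frac{|b_l|}{|b_0|+\tau}\Big)^{1/l}\Big\}.$$

The function $f$ is nearly affine at scales below $1/R$:

$$|f'(s+z)-b_0|\le2\lambda(|b_0|+\tau)\qquad\text{for }|z|\le\lambda/R,\ \ \lambda\le1/2.\tag{3.1}$$

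The next lemma says that a root driven by flat increments can leave such a neighbourhood only a few times.

**Lemma 3.3.** *Let $f_1,\dots,f_M$ be holomorphic on $U$ and real at real points, with $|f_j|\le2$ and $f_{j+1}-f_j$ flat. Let $0\le s_1\le\dots\le s_M\le1$ satisfy $f_j(s_j)=0$. For $0<\kappa\le1$, at most $\kappa^{-1}(\log(1/\tau))^{O(1)}$ indices satisfy $s_{j+1}-s_j\ge\kappa/R(f_j,s_j)$.*

PROOF. See Appendix A.1. □

### 3.2 The Algorithm

Let $\gamma$ and $\tau$ be powers of two within a factor two of $c/n^3$ and $\varepsilon/(n\Lambda)^C$, respectively. Here $c$ is a small absolute constant and $C$ is a large one, chosen after $c$. Let $J$ be the least integer with $(2/3)^J\le\tau$.

The current point $u$ starts at $0$ and stays on the grid $\gamma\tau\mathbb Z^n$. All nodes start *inactive*. The algorithm returns the current point as soon as a coordinate is at least $1/2$.

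**Sweeps.** In the $\nu$-th sweep, put $\phi_i(s)=\Phi_i(s,u_{-i})$. An inactive node certifies one of two inequalities. If $\phi_i(0)\le-3\nu\tau$ is certified, it stays inactive. If $\phi_i(0)\ge-(3\nu+1)\tau$ is certified, it becomes permanently active. Each active node then finds $s_i\in[u_i,1]$ such that

$$\phi_i\ge-(3\nu+1)\tau\ \text{ on }[u_i,s_i],\qquad \phi_i(s_i)\le-3\nu\tau\ \text{ unless }s_i=1.\tag{3.2}$$

All active nodes move to their $s_i$ simultaneously.

**Rounds.** The following steps are repeated. Auxiliary vectors and matrices are indexed by the active nodes.

*Step 1: linearize.* Make one sweep and call its result $u$. With the functions $\phi_i$ of that sweep, put

$$\xi_i=-\phi_i(u_i),\quad f_i=\phi_i+\xi_i,\quad d_i=|f_i'(u_i)|+\tau,\quad e_i=\frac{\Phi_i(u)+\xi_i}{d_i}\ge0.$$

Let $P^\circ_{ik}=\partial_k\Phi_i(u)/d_i$ for $k\ne i$, and $P^\circ_{ii}=0$. Compute rationals $r_i$ and a rational matrix $P$ with zero diagonal such that

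$$\tfrac12\le r_iR(f_i,u_i)\le1,\qquad 0\le P_{ik}-P^\circ_{ik}\le\tau/(2n).$$

Set $h^{(0)}_i=1/r_i$, $h^{(j)}=(P^T/2)^jh^{(0)}$ and $h=\sum_{j=0}^Jh^{(j)}$.

*Step 2: test.* Check whether

$$f_i'(u_i)\le-\frac{\tau}{2\gamma}\ \ \forall i,\qquad \|e\|_h\le24n\gamma,\qquad P^Th\le2h,\qquad \max_i h_i\le1/\tau.\tag{3.3}$$

The first two conditions are checked numerically. They are accepted only when true, and always when true with a factor two to spare. If the test fails, go to Step 4.

*Step 3: eliminate.* Split the active nodes into sets $S$ and $T$ such that $|T|\le15n/16$ and

$$\sum_{i\in S}h_iP_{ik}\le h_k/2\qquad(k\in S).\tag{3.4}$$

Let $x_S=y(x_T)$ be the local solution of $\Phi_S(u+x)=-\xi_S$, with inactive coordinates held at zero. Put $t_k=8n\gamma/h_k$ for $k\in T$, and define

$$x(z)=\big(y(t\circ z),\,t\circ z\big),\qquad \Psi(z)=\tfrac12\big(\Phi_T(u+x(z))+\xi_T\big).$$

Apply the algorithm recursively to $\Psi$ with tolerance $\tau/4$, obtaining $z$. No call is needed if $T$ is empty. Move to $u+x(z)$, rounded down to the grid. Return this point if an evaluation to accuracy $\varepsilon/2$ certifies $\Phi\le\varepsilon$ there.

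*Step 4: propagate.* Make $J+2$ further sweeps.

Every unfinished round activates a node or moves some node by at least $\gamma r_i$. Lemma 3.3 therefore bounds the number of rounds by a polynomial, and the recursion has logarithmic depth.

## 4. APPLICATION TO POWER CONTROL AND ITS LIMITS

### 4.1 Up to the Threshold

**Theorem 4.1.** *Given an instance in $\mathcal P(1/2)$ and $\varepsilon\in(0,1)$, a deterministic algorithm does one of the following in time $(N+\log(1/\varepsilon))^{O(\log n)}$. It correctly reports infeasibility, or it returns an $\varepsilon$-feasible $p$ with $p\le q$ for every feasible $q$.*

PROOF. See Appendix A.3. □

For a feasible instance, the output thus lies between the optimal allocations for the targets $(1-\varepsilon)S_{\min}$ and $S_{\min}$.

### 4.2 Above the Threshold

**Theorem 4.2.** *Fix a rational $\rho\in(1/2,1)$ and let $\varepsilon=(\rho-1/2)^2/1000$. In $\mathcal P(\rho)$, it is NP-hard to distinguish feasible instances from those with no $\varepsilon$-feasible point. This holds with positive noise, all $m_{ik}\le0$, and at most three interferers per receiver.*

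PROOF. We reduce from 3SAT. Put $p_{\min}=1/2$, $q=1/(2\rho)$ and $w=1-q\ge\rho-1/2$. Let

$$\psi(a)=a-\rho a^2=\psi(q)-\rho(a-q)^2.$$

Create three kinds of nodes.

- Each literal has a node with $I_i=q$.
- Each variable, whose two literals have powers $a,b$, has a node with
$$I_i=1-\tfrac14\big(\psi(1)+\psi(q)\big)+\tfrac14\big(a+b-\rho p_i^2(a^2+b^2)\big).$$
- Each clause, whose literals have powers $a,b,c$, has a node with
$$I_i=1-\tfrac14(2+q)+\tfrac14(a+b+c).$$

Given a satisfying assignment, give power $q$ to the true literals and power $1$ to all other nodes. This point is feasible.

Conversely, an $\varepsilon$-feasible point satisfies $I_i\le p_i+2\varepsilon\le1+2\varepsilon$. So every literal has power at least $q-2\varepsilon$. Using $p_i\le1$, the variable and clause constraints give

$$(a-q)^2+(b-q)^2\ge w^2-16\varepsilon,\qquad (a-q)+(b-q)+(c-q)\le2w+8\varepsilon.$$

Call a literal true if its power is at most $q+0.7w$. By the second inequality, each clause contains a true literal. By the first, opposite literals are not both true, because $0.98w^2<w^2-16\varepsilon$. The formula is therefore satisfiable. □

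### 4.3 Exact Feasibility

**Theorem 4.3.** *Fix $\delta>0$. Deciding feasibility of (2.1) is NP-hard for instances with zero noise, $|m_{ik}|\le\delta g_{ik}$, and $\sum_k|\partial_kI_i|\le1+\delta$ on the box for every $i$.*

PROOF. See Appendix A.4. □

To compare with [1], take $\delta\le1/8$ and put $x=-p$ and $F(x)=(x-I(-x))/2$. These instances then satisfy qualifying properties 1.a and 2.a of [1]. They satisfy the contraction property 1.b with $1$ replaced by $1+\delta$.

Their feasibility margins are doubly exponentially small, so there is no conflict with Theorem 4.1. The same construction gives instances with $O(k)$ nodes whose feasible sets have at least $2^k$ connected components.

## 5. CONCLUSIONS AND FUTURE WORK

For power control with intermodulation, monotonicity alone permits a quasi-polynomial algorithm with polylogarithmic dependence on the tolerance at each fixed network size. Any fixed relaxation of the bound $\rho\le1/2$ makes the approximate problem NP-hard.

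Three questions remain. We do not know whether Theorem 4.1 holds with polynomial time, or whether Theorem 4.3 holds with positive noise. Our algorithm is also centralized and has large constants, so a practical distributed version would need new ideas.

## 6. REFERENCES

[1] C. Fischione and U. Jönsson, "Fast-Lipschitz optimization with wireless sensor networks applications," in *ACM/IEEE IPSN*, 2011.

[2] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, 1995.

[3] S. Boyd, S.-J. Kim, L. Vandenberghe, and A. Hassibi, "A tutorial on geometric programming," *Optimization and Engineering*, 2007.

[4] M. Jakobsson, C. Fischione, and P. C. Weeraddana, "Extensions of Fast-Lipschitz optimization," arXiv:1309.0462.

[5] A. Tamir, "Minimality and complementarity properties associated with Z-functions and M-functions," *Mathematical Programming*, 1974.

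[6] A. Stewart, K. Etessami, and M. Yannakakis, "Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata," *J. ACM*, 2015.

[7] A. Soleymani and G. Farina, "A quasipolynomial algorithm for $\ell_\infty$ contractions," arXiv:2610.30122.

[8] "Computing fixed points of $\ell_1$-contractions in polynomial time," arXiv:2612.23939.

[9] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, "Tarski's theorem, supermodular games, and the complexity of equilibria," in *ITCS*, 2020.

[10] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman, "Sparsified Cholesky and multigrid solvers for connection Laplacians," in *STOC*, 2016.

[11] S. Kreutzer, S. Oum, P. Seymour, D. van der Zypen, and D. R. Wood, "Majority colourings of digraphs," *Electron. J. Combin.*, 2017.

[12] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. AMS*, 1922.

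[13] D. Perrucci and J. Sabia, "Real roots of univariate polynomials and straight line programs," *J. Discrete Algorithms*, 2007.

[14] K. Etessami and M. Yannakakis, "Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations," *J. ACM*, 2009.

## APPENDIX

### A.1 Proof of Lemma 3.3

**Interpolation.** Write $f_{j+1}-f_j=\omega_j\chi_j$. If $s_j=s_{j+1}$, then $\omega_j=0$, so we may assume that the $s_j$ are distinct. For $s\in[s_j,s_{j+1}]$ put

$$f^s=f_j+\theta(s)\chi_j,\qquad\theta(s)=-f_j(s)/\chi_j(s).$$

This family runs from $f_j$ to $f_{j+1}$ and satisfies $|f^s|\le8$.

Let $b_l(s)$ be the Taylor coefficients of $(f^s)'$ at $s$. Cauchy's estimates give $|b_l|\le8\cdot2^{-l}$, and bound the Taylor coefficients of $\chi_j'$ by $2^{-l-1}$. Since $\theta'=-b_0/\chi_j(s)$, the continuous, piecewise smooth functions $b_l$ satisfy

$$b_l'=(l+1)b_{l+1}+a_l(s)b_0,\qquad|a_l|\le1.$$

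Take $L=O(\log(1/\tau))$ with $8(L+1)2^{-L}\le\tau$. The vector $b=(b_0,\dots,b_L)$ solves $b'=Ab$ up to an error of sup norm at most $\tau/2$. The matrix $A$ vanishes above its superdiagonal, which is $(1,\dots,L)$, and $\|A\|_\infty\le L+1$.

**Factorization.** Divide $[s_1,s_M]$ into $L^{O(1)}$ short intervals. On one of them, with left end $s_0$, let $X$ be the fundamental matrix with $X(s_0)=\mathrm{Id}$. Make the intervals so short that every entry of $X-\mathrm{Id}$ is at most $1/(16(L+1))$ in modulus. Then $\hat b=Xb(s_0)$ satisfies $\|b-\hat b\|_\infty\le\tau$.

Gaussian elimination gives $X=EV$, where $E$ is lower triangular, $\|E-\mathrm{Id}\|_\infty\le1/4$, and $V$ is unit upper triangular. The vector $y=E^{-1}\hat b$ solves $y'=By$, with

$$B=V'V^{-1}=E^{-1}AE-E^{-1}E'.$$

The first expression is strictly upper triangular. The second vanishes above the superdiagonal, whose entries are $(l+1)E_{l+1,l+1}/E_{ll}\ge1/2$. Hence

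$$y_L'=0,\qquad y_l'=B_{l,l+1}\,y_{l+1},\qquad B_{l,l+1}\ge1/2.$$

**Counting.** By downward induction, $y_l$ changes sign at most $L-l$ times. So each $|y_l|$ has $O(L)$ monotone pieces, and $|y_l|=O(1)$. The short interval therefore splits into $O(L^3)$ pieces on which every $y_l$ has constant weak sign and every $|y_l|+\tau$ varies by at most a factor two.

On a piece of length $\lambda$, let $Y_l=\max(|y_l|+\tau)$. Integration gives $Y_l\ge(\lambda/2)(Y_{l+1}/2-\tau)$, so $Y_{l+1}\le6Y_l/\lambda$. Throughout the piece we also have $Y_0\le5(|b_0|+\tau)$. Since $E$ is lower triangular,

$$|b_l|\le7(6/\lambda)^l(|b_0|+\tau)\qquad(l\le L).$$

For $l>L$ we have $|b_l|\le\tau$. Thus $R(f^s,s)\le42/\lambda$ on the piece, and at most $42/\kappa+1$ of the counted steps start in it. There are $L^{O(1)}$ pieces in all. □

### A.2 Proof of Theorem 3.2

We analyse the run while the sweep number satisfies $(3\nu+3)\tau\le\varepsilon$. Part 6 shows that the algorithm stops within this budget. By induction on $n$, the theorem may be used for recursive calls. Two invariants are maintained.

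(I1) The current point never decreases and lies below every $\varepsilon$-barrier.

(I2) After sweep $\nu$, and after any elimination that follows it, $\Phi_i\ge-(3\nu+2)\tau$ at the current point for all active $i$.

They imply (a) and (b). The stopping rules give (c). We use throughout that all first partial derivatives of $\Phi$ are at most $1$ in modulus on $[0,1]^n$.

**1. Sweeps.** By (I2) or by activation, an active node starts with $\phi_i(u_i)\ge-(3\nu+1)\tau$. Approximate $\phi_i$ on $[0,1]$ within $\tau/8$ by a rational polynomial of degree $O(\log(1/\tau))$. Locate the first point of $[u_i,1]$ where this polynomial is at most $-(3\nu+\frac12)\tau$, taking $1$ if there is none. Rounding to the grid gives (3.2) in polynomial time.

Suppose a barrier $\beta\ge u$ had $\beta_i<s_i$. Then $\beta_i<1$ and $\Phi_i(\beta)\ge\phi_i(\beta_i)\ge-\varepsilon$, a contradiction. So (I1) is preserved. Raising the other coordinates cannot lower $\Phi_i$, which gives (I2).

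**2. Local estimates.** Let $u$ be the point from Step 1. Since the algorithm has not stopped, every $u_i<1/2$. There is a flat function $\omega_i\chi_i$, with value $d_ie_i$ at $u_i$, such that

$$\Phi_i(z)+\xi_i=f_i(z_i)+\omega_i\chi_i(z_i)+\big[\Phi_i(z)-\Phi_i(z_i,u_{-i})\big].\tag{A.1}$$

By the Schwarz lemma and Definition 3.1, for $k\ne i$,

$$|\partial_k\Phi_i(z)-d_iP^\circ_{ik}|\le\lambda\,d_iP^\circ_{ik}\qquad\text{if }\|z-u\|_\infty\le\lambda\le1.\tag{A.2}$$

Assume (3.3) through Part 4. Put $\zeta=400n^2\gamma$, so that $n\zeta$ is a small constant. On the complex ball $\|x\|_h\le\zeta$ we have $|x_i|\le\zeta r_i\le\zeta$ and $(P|x|)_i\le2\zeta$.

Differentiate (A.1) in $z_i$. By (3.1) and (3.3), the first term gives $-d_i(1+O(\zeta))$. The second gives at most $d_ie_i\le\zeta d_i$ in modulus. The bracket is bounded by $3d_i(P|x|)_i$ for all $z_i\in U$, so its derivative is $O(\zeta d_i)$. On this ball, therefore,

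$$\partial_i\Phi_i(u+x)=-d_i(1+O(\zeta)),\qquad\partial_k\Phi_i(u+x)=d_iP^\circ_{ik}(1+O(\zeta)).\tag{A.3}$$

**3. The reduced system exists and is regular.** Process the active nodes in increasing order. Give node $k$ the one of four colours that minimizes the total of $h_iP_{ik}$ over earlier nodes $i$ of that colour. Make a second colouring in decreasing order. Since $P^Th\le2h$, each of the 16 classes of the pair of colours satisfies (3.4). Let $S$ be the largest class.

If $|x_k|<4t_k$ for all $k\in T$, then $\|x_T\|_h\le32n^2\gamma$. Define

$$\Gamma_i(x_S)=x_i+\big(\Phi_i(u+x)+\xi_i\big)/d_i\qquad(i\in S).$$

By (A.3) and (3.4), $\Gamma$ has Lipschitz constant at most $2/3$ in $\|\cdot\|_h$. Moreover, $\|\Gamma(0)\|_h\le\|e\|_h+2(1+\zeta)\|x_T\|_h\le100n^2\gamma$. So $\Gamma$ is a contraction of the ball $\|x_S\|_h\le360n^2\gamma$ into itself. Its fixed point $y(x_T)$ is holomorphic, and real at real points. Hence $\Psi$ is defined on $U^T$, with $|\Psi_k|\le1$.

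For distinct $k,l\in T$, put

$$W(\lambda)=\lambda P^\circ_{kl}+\lambda^2P^\circ_{kS}(\mathrm{Id}-\lambda P^\circ_{SS})^{-1}P^\circ_{Sl}.$$

This is a sum over walks from $k$ to $l$ through $S$, with edge weights $\lambda P^\circ_{ij}$. By implicit differentiation and (A.3), $2\partial_l\Psi_k/(t_ld_k)$ is the same sum at $\lambda=1$, with each edge weight multiplied by $1+O(\zeta)$. It therefore differs from $W(1)$ by at most $W(1+O(\zeta))-W(1)$.

The eigenvalues of $P^\circ_{SS}$ have modulus at most $1/2$. The polynomial $W(\lambda)\det(\mathrm{Id}-\lambda P^\circ_{SS})$ has degree at most $n$, and modulus at most $(3/2)^nW(1)$ on the unit circle. At $\lambda=3/2$ it is thus at most $(9/4)^nW(1)$, while the determinant is at least $4^{-n}$. So $W(3/2)\le9^nW(1)$.

Since $W$ has nonnegative coefficients, Hölder's inequality gives $W(\lambda)\le\lambda^{6n}W(1)$ on $[1,3/2]$. For small $c$, the difference above is at most $W(1)/2$. Hence $\Psi$ is regular.

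**4. Elimination preserves the invariants.** We use a comparison principle. Let $x,\tilde x$ be real points of the ball $\|\cdot\|_h\le\zeta$ with $x_T\le\tilde x_T$. Suppose that $\Phi_i(u+x)\ge\Phi_i(u+\tilde x)$ for every $i\in S$ with $x_i>\tilde x_i$. Then $x\le\tilde x$. Indeed, by (A.3), the positive part $a$ of $x_S-\tilde x_S$ satisfies $a\le(1+O(\zeta))P_{SS}a$, and (3.4) forces $a=0$.

It follows that $y$ is nondecreasing. Since $e\ge0$, it also follows that $y(0)\ge0$.

Let $\beta\ge u$ be an $\varepsilon$-barrier. Put

$$\bar z_k=\min\{1,(\beta_k-u_k)/t_k\}\ \ (k\in T),\qquad x=x(\bar z),\qquad\tilde x=\min(x,\beta-u).$$

If $i\in S$ and $x_i>\tilde x_i$, then $u_i+\tilde x_i=\beta_i<1$. Consequently

$$\Phi_i(u+\tilde x)\le\Phi_i(\beta)<-\varepsilon\le-\xi_i=\Phi_i(u+x).$$

Comparison gives $u+x\le\beta$. If $\bar z_k<1$, it follows that $\Psi_k(\bar z)<(\xi_k-\varepsilon)/2\le-\tau/4$. So $\bar z$ is a $\tau/4$-barrier for $\Psi$. The recursive output satisfies $z\le\bar z$, whence $u\le u+x(z)\le\beta$. This proves (I1).

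Before rounding, $\Phi_i+\xi_i\ge-\tau/2$ at every active node. For $i\in S$ this follows from the definition of $y$. For $i\in T$ it follows from (b) if $z_i>0$, and from monotonicity otherwise. Rounding changes $\Phi_i$ by at most $n\gamma\tau\le\tau/2$, which proves (I2).

**5. Every round makes progress.** We claim that each round stops, activates a node, or ends with some active $i$ at least $\gamma r_i$ above its Step 1 position $u_i$. Suppose that none of these happens.

Consider a sweep of Step 4 that changes the displacement from $u$ from $x$ to $x'$. By (3.2), the left side of (A.1) is at most $-2\tau$ at $(u_i+x_i',(u+x)_{-i})$. The flat term is at least $d_ie_i/3$. Using (3.1) and (A.2), we obtain

$$\big(2\gamma d_i-f_i'(u_i)\big)x_i'\ge2\tau+d_ie_i/3+(1-\gamma)d_i(P^\circ x)_i.$$

Since $x_i'<\gamma$, this forces $f_i'(u_i)\le-\tau/\gamma$. Since $d_i\le2$, it also gives

$$x'\ge\tfrac34Px+\tfrac14(\tau\mathbf 1+e).\tag{A.4}$$

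Let $x^{(j)}$ be the displacement after $j$ sweeps of Step 4. By (A.4), $x^{(J+2)}\ge(3P/4)^jx^{(1)}$ for $0\le j\le J+1$. As $\langle h^{(0)},x^{(J+2)}\rangle<n\gamma$,

$$\langle h^{(j)},x^{(1)}\rangle<(2/3)^jn\gamma,\qquad\text{and hence}\qquad\|x^{(1)}\|_h<3n\gamma.$$

Combine these bounds with $x^{(1)}\ge(\tau\mathbf 1+e)/4$. We get $\|e\|_h\le12n\gamma$, $\max_i h_i\le1/\tau$, and $h^{(J+1)}\le\mathbf 1\le h^{(0)}$. The last inequality gives

$$P^Th/2=h-h^{(0)}+h^{(J+1)}\le h.$$

So the test accepted, and Step 3 was executed.

If the recursive output had some $z_k\ge1/2$, then $h_kx^{(1)}_k\ge4n\gamma-\gamma\ge3n\gamma$, which is impossible. Thus $\Psi(z)\le\tau/4$. After Step 3, the active nodes have $\Phi_i\le-\xi_i+\tau\le0$. The inactive nodes also have $\Phi_i\le0$, since the next sweep leaves them inactive. The algorithm would have stopped in Step 3, a contradiction.

**6. Cost.** For a fixed active node, the pairs $(f_i,u_i)$ from successive rounds satisfy the hypotheses of Lemma 3.3. Apply the lemma with $\kappa=\gamma/2$. By Part 5, there are at most $n^4(\log(1/\tau))^{O(1)}$ rounds and sweeps. For large $C$ this is within the assumed budget.

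A round makes at most one recursive call. Its other work is polynomial, since it needs only $O(\log(1/\tau))$ Taylor coefficients of polynomially many univariate functions. These are obtained by sampling on circles of radius two.

The recursion has depth $O(\log2n)$. The tolerance shrinks by a polynomial factor per level, so $\log(1/\tau)=\Lambda^{O(1)}$ throughout. We have $1\le h_i\le1/\tau$ and $d_i\ge\tau$. Evaluating $\Psi$ to $b$ bits therefore takes $O(b+\log(1/\tau))$ iterations of $\Gamma$, with $\Phi$ evaluated to $b+O(\log(1/\tau))$ bits.

Thus both the number of calls and the cost of an evaluation grow by a factor $(n\Lambda)^{O(1)}$ per level. The stated bound follows. □

### A.3 Proof of Theorem 4.1

We may assume that $\varepsilon$ is a power of two. Choose $B\ge3$, of bit length $N^{O(1)}$, that bounds $|I_i(p)-p_i|+2$ and the first partial derivatives of $I_i(p)-p_i$ on the polydisc $|p_j|\le2$. Put $\eta=\varepsilon p_{\min}/B$.

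We maintain a point $p$ below every feasible point, starting from $p_{\min}\mathbf 1$. Nodes with $p_i\ge1-\eta$ are held fixed. For each other node, let $t_i$ be a power of two within a factor two of $c'\min(p_i,1-p_i)$, where $c'$ is a small constant. On these nodes define

$$\Phi_i(z)=\big(I_i(p+t\circ z)-p_i-t_iz_i-2\eta\big)/B.$$

This system is regular. To see this, consider $\partial_kI_i=g_{ik}+2m_{ik}p_i^2p_k$ as $z$ ranges over the polydisc. If $m_{ik}\ge0$, its relative variation is $O(c')$. If $m_{ik}<0$, its value at $p$ is at least

$$2|m_{ik}|(1-p_i^2p_k)\ge2|m_{ik}|\max(1-p_i,1-p_k),$$

while its variation is $O(|m_{ik}|(t_i+t_k))$. The relative variation is again $O(c')$.

Apply Theorem 3.2 with tolerance $\eta/B$, and replace $p$ by $p+t\circ v$. For any feasible $q$, monotonicity shows that the vector with entries $\min\{1,(q_i-p_i)/t_i\}$ is a barrier. So the new point is still below $q$.

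Repeat as long as the output has some $v_i\ge1/2$. Each repetition increases some $p_i$, or decreases some $1-p_i$, by a constant factor. There are therefore $O(n\log(1/(p_{\min}\eta)))$ calls.

After the last call, $I_i(p)-p_i\le3\eta\le B\eta$ for the nodes that took part in it. If a feasible $q$ exists, each node held fixed has $0\le q_i-p_i\le\eta$, so

$$I_i(p)-p_i\le I_i(q_i,p_{-i})-q_i+B\eta\le B\eta.$$

We may thus report infeasibility if some $I_i(p)-p_i$ exceeds $B\eta$. Otherwise $I(p)\le(1+\varepsilon)p$, and $p$ is $\varepsilon$-feasible. □

### A.4 Proof of Theorem 4.3

**1. A one-variable test.** Take a 3SAT formula with $k$ variables and $K$ clauses of three literals each. For $x=\cos\theta$, put $y_j=\cos(8^{j+1}\theta)$ for $j=1,\dots,k$. These numbers are obtained by iterating $x\mapsto2x^2-1$.

Give the $j$-th variable the weight $(1-y_j)/2$ and its negation the weight $(1+y_j)/2$. Let $w_C$ be the product of the weights in clause $C$. Let $r$ be the least power of two with $2^r\ge3K$, and define

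$$E(x)=\frac1K\sum_Cw_C^r-2\cdot16^{-r}.$$

Suppose that the formula is unsatisfiable. The assignment given by the signs of the $y_j$ violates some clause, which has $w_C\ge1/8$. Thus $E\ge16^{-r}$ on $[-1,1]$.

Suppose that it is satisfiable. For $x=t^3$ with $t\in[0.6,0.9]$, the angle $\theta$ covers an interval longer than $1/2$. Any interval of length $8>2\pi+1$ contains a unit interval where $\cos\ge7/8$, and another where $\cos\le-7/8$. Nested choices therefore realize any sign pattern with all $|y_j|\ge7/8$. A satisfying pattern gives $w_C\le1/16$ for all $C$, so $E(t^3)\le-16^{-r}$.

The function $E$ has a layered circuit of polynomial size and depth $D$, with all values in $[-1,1]$. Each gate is a polynomial of degree at most two in the preceding layer, with coefficients of total modulus at most three.

**2. Simulation by receivers.** Let $p_{\min}=1/2$, and let $\mu>0$ be small. Number the nodes $0,\dots,n$. Put $I_1=(1-\mu)p_0$. For each later node $i$, either $I_i$ is a convex combination of earlier powers, or

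$$I_i=\tfrac12(p_0+p_j)+\mu p_0^2p_i^2\qquad\text{for some }j<i.$$

For $t\in[1/2,1]$, define $\pi(t)$ by $\pi_0=t$ and $\pi_i=I_i(\pi)$ for $i\ge1$, always taking the smaller root.

Measure these values in units of $t$. A nonlinear node maps $a$ to the root $H(a)$ of $H=(1+a)/2+\mu t^3H^2$. By induction, all values lie within $4\mu$ of $1$. In this range,

$$H''(a)=\tfrac12\mu t^3\big(1-2\mu t^3(1+a)\big)^{-3/2}=\tfrac12\mu t^3(1+O(\mu)).$$

A *signal* is the difference of two node values. Initially we have the signals

$$Y=1-(1-\mu)=\mu,\qquad X=H(1)-1=\mu t^3(1+O(\mu)).$$

Two operations are available. First, any linear combination of signals with coefficients of total modulus at most one is computed exactly by two linear nodes. A negative coefficient swaps the two nodes of its signal, and unused weight is placed on node $0$. Second, a signal $a-b$ can be squared with a constant number of nodes:

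$$\frac{H(a)+H(b)}2-H\Big(\frac{a+b}2\Big)=\frac{\mu t^3}{16}(a-b)^2(1+O(\mu)).$$

Represent the values of a circuit layer by ratios $X_j/Y$ with a common signal $Y>0$. Homogenize the gates of the next layer to degree two. Expand each product as $ZZ'=((Z+Z')/2)^2-((Z-Z')/2)^2$, and divide all outputs, including $Y^2$, by six. The two operations then produce the next layer, because the common factor $\mu t^3/96$ cancels in the ratios.

As long as the error in the ratios is at most one, each layer multiplies it by $O(1)$ and adds $O(\mu)$. Choose $\mu=2^{-C'(D+r)}$, with $C'$ sufficiently large in terms of $\delta$. The final error is then below $16^{-r}$. We obtain two nodes $a,b\ge1$ such that $\pi_a(t)-\pi_b(t)$ has the sign of $E(t^3)$ whenever $|E(t^3)|\ge16^{-r}$.

**3. Closing the loop.** Put $\lambda_i=4^{-i}$ for $i\ge1$, $\lambda_0=\sum_{i\ge1}\lambda_ig_{i0}$ and $\eta=4^{-n}/3$. Define the interference at node $0$ by

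$$\lambda_0I_0(p)=\lambda_0p_0+\sum_{i\ge1}\lambda_i\big(p_i-I_i(p)\big)+\eta(p_a-p_b).\tag{A.5}$$

On the right, the terms linear in $p_0$ cancel. The coefficient of $p_i$ is at least $\lambda_i-\sum_{j>i}\lambda_j-\eta\ge\lambda_i/3$. The coefficient of $p_0^2p_i^2$ is $0$ or $-\mu\lambda_i$. So $I_0$ has the form (2.1), and $|m_{ij}|\le3\mu g_{ij}$ throughout the network.

The linear gains of node $0$ sum to $1+\mu\lambda_1/\lambda_0\le1+2\mu$. Those of every other node sum to at most one. Hence $\sum_j|\partial_jI_i|\le1+O(\mu)$ for every $i$, and the instance meets the restrictions of the theorem.

By (A.5),

$$I_0(\pi(t))-t=\frac{\eta}{\lambda_0}\big(\pi_a(t)-\pi_b(t)\big).$$

If the formula is satisfiable, this is negative for some $t\in[0.6,0.9]$. The point $\pi(t)$ then lies in the box and is feasible.

Conversely, let $p$ be feasible and put $t=p_0$. The function $s-\mu t^2s^2$ is increasing on $[0,2]$, so induction gives $p\ge\pi(t)$. By monotonicity, $I_0(\pi(t))\le I_0(p)\le t$. Thus $E(t^3)<16^{-r}$, and the formula is satisfiable. □

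For the component count in Section 4.3, replace $E$ by $y_k$, which needs $O(k)$ nodes. For $t\in[0.6,0.9]$, the value $p_0=t$ occurs in a feasible point when $y_k=-1$, and in none when $y_k=1$. These values alternate, which gives at least $2^k$ components.
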